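# The critical Jacobian growth for a dwindling filter method on strongly monotone symmetric systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the dwindling filter residual method of Arzani and Peyghami assumes bounded iterates. We study when this assumption can be dropped for strongly monotone systems $F(x)=0$ with symmetric Jacobian $J$ in dimension $n\ge2$. We take the dwindling function $\alpha^q$, one step length $\alpha$ for both trial points, and a filter margin of order $\alpha^q\|F\|^{\mu_1}$ with $\mu_1<q$. Under the bound $\|J\|=O(1+\|F\|^\beta)$, all runs converge if $\beta<\mu_1/q$, whereas runs can escape to infinity if $\beta>\mu_1/q$. When the filter parameter $\theta_1$ is zero, or entries are never deleted, we obtain a necessary and sufficient condition for regular sublinear growth bounds. It is the divergence of a series sampled along an Ackermann function, and it is different in every dimension. Finally, with the published exponents, the method diverges on the gradient of a strongly convex quartic in two variables, from a set of starting points of asymptotic density one.

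**Keywords:** Dwindling filter; Systems of equations; Global convergence; Generalized smoothness; Dickson's lemma.

## 1 Introduction

Consider the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous symmetric Jacobian $J$, and put $f=\frac12\|F\|^2$.

The DF-SANE method of La Cruz, Martínez, and Raydan [11] searches along $\pm F(x_k)$. It uses the spectral coefficient of Barzilai and Borwein [2] and a nonmonotone line search in the style of [10]. Some safeguard is needed: Burdakov, Dai, and Huang [3] gave a strongly convex function on which the pure spectral iteration cycles.

Filters, due to Fletcher and Leyffer [8], offer another way to accept steps. Gould, Leyffer, and Toint [9] introduced a multidimensional filter for equations. Fatemi and Mahdavi-Amiri [6] proposed a version with two exponents and two margins, and Chen and Sun [4] let the margin dwindle with the step length.

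Arzani and Peyghami [1] added these two devices to DF-SANE. Their analysis assumes that $F$ is continuously differentiable, that a level set of $f$ is compact, and that the iterates are bounded. The last hypothesis, Assumption A3 of [1], concerns the output of the algorithm. Without the filter it follows from the second one.

We ask how far A3 can be removed in the most favorable setting, where $F$ is the gradient of a strongly convex function. The answer depends on bounds of the form $\|J(x)\|\le L\,\ell(\|F(x)\|)$. These were introduced for affine $\ell$ by Zhang et al. [14] and in general by Li et al. [12]. Gradient descent with a suitable constant step converges on strongly convex functions for every $\ell$ [12, Theorem 4.3].

The dwindling filter method, in the form fixed in Section 2, behaves differently. Let $A_0(j)=2j$ and $A_{d+1}(j)=A_d^{(j)}(1)$, where the superscript denotes iteration. Thus $A_1(j)=2^j$, and $A_2(j)$ is a tower of $j$ twos. For $n\ge2$ and $\ell$ satisfying the regularity assumption B2 below, define

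$$\omega(r)=\frac{r^{\mu_1}}{\ell(r)^q},\qquad S_n=\sum_{j\ge0}\omega\big(A_{n-1}(j)\big).\tag{2}$$

We prove the following.

- If $S_n<\infty$, some system in the class makes every run from an open set diverge (Theorem 3).
- If $S_n=\infty$, and either $\theta_1=0$ or no entry is ever deleted, all runs converge. If $\omega(r)\to\infty$, they converge without this proviso (Theorem 2).
- With the exponents used in [1], divergence already occurs for $F(u,y)=(u+u^3,2y)$ (Theorem 4).

The combinatorial background is Dickson's lemma [5]. McAloon [13] and Figueira et al. [7] gave Ackermannian bounds for the finite sequences arising in it. Our pigeonhole recursion is in the spirit of these works, and the lexicographic blocks in Lemma 4 follow [7, Section 6]. Here the margins shrink, so the sequences can be infinite. To our knowledge, the resulting summability criterion and the divergence examples are new. They do not contradict the theorems of [1], which assume A3.

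Section 2 states the algorithm. Section 3 proves both halves of the criterion, Section 4 treats the quartic, and Section 5 lists what remains open.

## 2 The algorithm

Fix $\mu_1,\mu_2>0$, $q>1$, and $0\le\theta_1<\theta_2<1/\sqrt n$. The experiments in [1] use $\mu_1=\frac14$, $\mu_2=\frac34$, and $q=\frac32$. Write

$$r(x)=\|F(x)\|,\qquad \rho(x)=r(x)^{\mu_1},\qquad a_j(x)=|F_j(x)|^{\mu_2},\qquad r_k=r(x_k).$$

A trial point $z$ with step length $\alpha$ *passes against* $x$ if, for some $j$,

$$a_j(z)+\alpha^q\theta_2\rho(z)\le a_j(x)+\alpha^q\theta_1\rho(x).\tag{3}$$

The filter accepts $z$ if it passes against every entry. Then $z$ is inserted, and it *deletes* each entry $x$ for which (3) holds for all $j$.

For the line search, fix an integer $M\ge0$, $\gamma\in(0,1)$, weights $\epsilon_k\in[0,1]$, and numbers $\eta_k>0$ with $\sum_{k\ge0}\eta_k\le\eta<\infty$. Put

$$W_k=\max_{0\le j\le\min\{k,M\}}r_{k-j},\qquad R_k=\tfrac12\big(\epsilon_kW_k^2+(1-\epsilon_k)r_k^2\big),\qquad E=e^{\eta/2}.$$

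The line search accepts $z$ if

$$f(z)\le(1+\eta_k)R_k-\gamma\alpha^2f(x_k).\tag{4}$$

In particular, (4) implies $r(z)\le EW_k$.

**Algorithm 1** (Arzani and Peyghami [1]).

**Step 0.** Take $x_0$, $0<\sigma_{\min}<\sigma_{\max}$, and $0<\tau_{\min}\le\tau_{\max}<1$. Start with an empty filter and $k=0$.

**Step 1.** Stop if $F(x_k)=0$.

**Step 2.** Choose $\sigma_k$ with $|\sigma_k|\in[\sigma_{\min},\sigma_{\max}]$, and set $\alpha=1$.

**Step 3.** Let $z^\pm=x_k\mp\alpha\sigma_kF(x_k)$. Try, in order, the filter on $z^+$, the filter on $z^-$, (4) on $z^+$, and (4) on $z^-$. At the first success, take that point as $x_{k+1}$, set $\alpha_k=\alpha$, increase $k$, and return to Step 1.

**Step 4.** Replace $\alpha$ by a number in $[\tau_{\min}\alpha,\tau_{\max}\alpha]$, and return to Step 3.

We have specialized [1] to a power dwindling function, to $\tau_{\min}>0$, and to a common step length for $z^+$ and $z^-$. The stopping tolerance is zero.

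A *run* is any sequence allowed by these rules, so safeguarded spectral coefficients are included. A step accepted by the filter is a *filter step*, and its endpoint is a *filter point*. The first step is always a filter step. A run that stops is counted as convergent.

If $z$ deletes $x$ and $r(x)>0$, then

$$r(z)<r(x).\tag{5}$$

Indeed, if $r(z)\ge r(x)$, then (3) gives $a_j(z)<a_j(x)$ for all $j$, which is absurd. Hence the least residual in the filter never increases.

## 3 Convergence analysis

We use the following assumptions.

**B1.** $F$ is continuously differentiable, and $J(x)$ is symmetric with $J(x)\succeq mI$ for some $m>0$ and all $x$.

**B2.** The function $\ell:[0,\infty)\to[1,\infty)$ is nondecreasing and equals $1$ on $[0,1]$. For some $\nu\in(0,1)$, the ratio $\ell(r)/r^\nu$ is nonincreasing. The function $\omega$ in (2) is monotone on $[1,\infty)$.

Under B1, system (1) has a unique solution $x^*$, and $r(x)\ge m\|x-x^*\|$. Thus all level sets of $f$ are compact. Let $\mathcal C_n(\ell)$ be the class of maps on $\mathbb R^n$ that satisfy B1 and, for some $L$,

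$$\|J(x)\|\le L\,\ell(r(x))\quad\text{for all }x.$$

The letters $c,C$ denote positive constants that may change from line to line and do not depend on the iteration index. Inequalities between vectors are componentwise.

The first lemma is a standard descent estimate; compare [12, Lemma 4.1].

**Lemma 1.** *Assume B1, and let $\Lambda(B)=\max\{\|J(x)\|:r(x)\le2B\}$. Each iteration terminates, and $0<r_k\le B$ implies $\alpha_k\ge c/\Lambda(B)$, with $c$ independent of $B$.*

*Proof.* Let $0<t\le1/\Lambda(B)$. The segment from $x_k$ to $x_k-tF(x_k)$ stays in $\{r\le2B\}$, because before any exit $F$ would have changed by less than $t\Lambda(B)r_k\le B$. Therefore

$$F(x_k-tF(x_k))=(I-t\bar J)F(x_k),\qquad mI\preceq\bar J\preceq\Lambda(B)I,$$

where $\bar J$ is the average of $J$ on the segment. The value of $f$ at the endpoint is thus at most $(1-tm)f(x_k)$.

Since $R_k\ge f(x_k)$, one trial point satisfies (4) whenever $\alpha\le\bar\alpha:=\min\{1/(\sigma_{\max}\Lambda(B)),m\sigma_{\min}\}$. Hence $\alpha_k\ge\min\{1,\tau_{\min}\bar\alpha\}$. The claim follows from $\Lambda(B)\ge m$. □

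**Lemma 2.** *Suppose that $W_K\le B$ and that every filter point among $x_{K+1},\dots,x_k$ has residual at most $B$. Then $W_k\le EB$.*

*Proof.* By (4) and induction, $W_i^2\le B^2\prod_{j=K}^{i-1}(1+\eta_j)$ for $K\le i\le k$. □

The next theorem shows that escape to infinity is the only possible failure.

**Theorem 1.** *Under B1, every infinite run satisfies either $x_k\to x^*$ or $r_k\to\infty$.*

*Proof.* We have $\|x_{k+1}-x_k\|\le\sigma_{\max}r_k$, and $F$ is Lipschitz on bounded sets. So for each $B$ there is $C_B$ such that

$$r_k\le B\quad\Longrightarrow\quad r_{k+1}\le C_Br_k.\tag{6}$$

Suppose that $\liminf r_k<\infty$. Applying (6) $M$ times, we find $B$ with $W_k\le B$ for infinitely many $k$.

*Case 1: there are finitely many filter steps.* By Lemmas 1 and 2, $r_k$ is bounded and $\alpha_k\ge c$. From (4) and (6), $(1+c)r_{k+1}^2\le(1+\eta_k)W_k^2$ for large $k$. Hence eventually $r_{k+1}\le\lambda W_k$ with a fixed $\lambda<1$. This gives $W_{k+M+1}\le\lambda W_k$, and so $r_k\to0$.

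*Case 2: there are infinitely many filter steps.* By Lemma 2, infinitely many of them start at residual at most $EB$. By Lemma 1 and (6), there is $\phi_*>0$ such that the filter points accepted with $\alpha^q\ge\phi_*$ form an infinite sequence $\mathcal G$ with

$$\bar\rho:=\liminf_{z\in\mathcal G}\rho(z)<\infty.$$

We claim that $\bar\rho=0$. Otherwise choose $\xi>0$ with

$$D:=\theta_2(\bar\rho-\xi)-\theta_1(\bar\rho+\xi)>0,$$

and discard an initial part of $\mathcal G$ so that $\rho>\bar\rho-\xi$ on the rest. By compactness, there are $z,z'\in\mathcal G$, with $z$ earlier, such that $\rho(z),\rho(z')<\bar\rho+\xi$ and $\|a(z)-a(z')\|_\infty<\phi_*D$. Then $z'$ does not pass against $z$.

Follow the chain $z=e_0,e_1,\dots,e_p$ in which $e_{i+1}$ deleted $e_i$ and $e_p$ is in the filter when $z'$ is tested. By (5), $\rho(e_i)$ decreases. If $e_{i+1}$ was accepted with step length $\alpha$, then for all $j$,

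$$a_j(e_{i+1})-a_j(e_i)\le\alpha^q\big(\theta_1\rho(e_i)-\theta_2\rho(e_{i+1})\big)\le\phi_*\theta_1\big(\rho(e_i)-\rho(e_{i+1})\big).$$

The second inequality is clear if $\alpha^q<\phi_*$. If $\alpha^q\ge\phi_*$, then $e_{i+1}\in\mathcal G$ and the middle term is negative. Summing gives

$$a_j(e_p)+\phi\,\theta_1\rho(e_p)\le a_j(z)+\phi\,\theta_1\rho(z)\qquad\text{for all }\phi\ge\phi_*\text{ and all }j.$$

Since $z'$ passes against $e_p$, it passes against $z$. This contradiction proves the claim.

Now let $B'\in(0,1]$, and take a filter point $x_K$ with very small residual $s$. By (6), $W_{K+M}\le B'$. From then on the filter contains an entry of residual at most $s$. By Lemma 1 and (3), a later filter step starting at residual at most $E$ ends at a point with

$$\rho\le s^{\mu_1}+Cs^{\mu_2}\le(B')^{\mu_1}.$$

Lemma 2 and induction give $r_k\le EB'$ for all $k\ge K+M$. Since $B'$ is arbitrary, $r_k\to0$. □

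**Remark 1.** These proofs remain valid if the filter refuses additional points. If it is switched off, or refuses all points above a fixed residual, Lemma 2 bounds the run. Every run then converges under B1 alone. Such an upper bound is a familiar device in filter methods [8].

### 3.1 Analysis of the case $S_n=\infty$

Write $T_j=A_{n-1}(j)$, so that $T_{j+1}=A_{n-2}(T_j)$. Each $A_d$ is increasing, and $A_d(j)\ge2^j$ for $d\ge1$.

**Lemma 3.** *Let $n\ge2$, and let $\omega$ be any positive nonincreasing function on $[1,\infty)$. Let $p^1,p^2,\ldots\in[0,\infty)^n$ have norms $N_k=\|p^k\|_\infty\ge2$ with $2N_k\le N_{k+1}\le N_k^K$ for an integer $K\ge2$. Suppose that for all $i<k$ there is $j$ with*

$$p^k_j\le p^i_j-\delta_k,\qquad \delta_k:=c_0\,\omega(N_{k-1}^K)\log_2(N_k/N_{k-1}),\tag{7}$$

*where $c_0>0$ is fixed. Then $\sum_j\omega(T_j)<\infty$.*

*Proof.* Call a subsequence *steep* if each of its vectors after the first has at least $n-1$ coordinates exceeding all coordinates of its predecessors in the subsequence. The remaining coordinate must then satisfy (7) against all these predecessors. So the vector lowers the sum of the $n$ coordinatewise running minima by at least $\delta_k$. Consequently,

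$$\sum\delta_k<\infty\quad\text{along every steep subsequence.}\tag{8}$$

If $n=2$, the whole sequence is steep. At most $2\log_2(N_k/N_{k-1})$ powers of two lie in $[N_{k-1},N_k)$. Hence (8) gives $\sum_j\omega(2^{Kj})<\infty$, and monotonicity gives $\sum_j\omega(2^j)<\infty$.

Let $n\ge3$. Define

$$G_0(N)=N^K,\qquad G_d(N)=G_{d-1}^{(P)}(N),\qquad P=P(N)=N^{3n}.$$

*Claim.* Let $0\le d\le n-2$, and let $N\ge N_1$ be an integer. Suppose that $\delta_k\ge1/N$ for all $k\ge2$ with $N_k\le G_d(N)$. Then some $p^k$ with $N_k\le G_d(N)$ has at least $d+1$ coordinates greater than $N$.

For $d=0$, take the first $k$ with $N_k>N$. For $d\ge1$, put $B_s=G_{d-1}^{(s)}(N)$. For each $s=1,\dots,P$, the induction hypothesis applied at $B_{s-1}$ gives a vector of norm at most $B_s$ with at least $d$ coordinates greater than $B_{s-1}$. These vectors occur in the order of $s$.

If the claim fails, each of them has exactly $d$ such coordinates, and its other coordinates are at most $N$. Label a large coordinate by $\infty$ and any other coordinate $p_j$ by $\lfloor Np_j\rfloor$. There are at most $(N^2+2)^n<P$ label vectors, so two of our vectors have the same labels. The later one is larger in the large coordinates and differs by less than $1/N$ in the others. This contradicts (7) and proves the claim.

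Next, for $d\ge1$ and all large $N$,

$$G_d(N)\le A_d^{(3)}(N).$$

For $d=1$ this follows from $G_1(N)=N^{K^{P}}$. For $d\ge2$, induction and $3P+N\le2^N$ give

$$G_d(N)\le A_{d-1}^{(3P)}(N)\le A_d(3P+N)\le A_d(A_d(N)).$$

Thus, for large $j$, we have $G_{n-2}(T_j)\le T_{j+3}$ and $T_{j+3}^K\le T_{j+4}$. In particular, $\delta_k\ge c_0\omega(T_{j+4})$ whenever $N_k\le T_{j+3}$.

Consider the large multiples $j$ of $3$ for which $c_0\omega(T_{j+4})\ge1/T_j$. For each of them, the claim gives a vector of norm at most $T_{j+3}$ with at least $n-1$ coordinates greater than $T_j$. These vectors form a steep subsequence. By (8), the sum of $\omega(T_{j+4})$ over these $j$ is finite.

For the other large multiples of $3$, we have $\omega(T_{j+4})<2^{-j}/c_0$. The series therefore converges along all multiples of $3$, and monotonicity completes the proof. □

**Theorem 2.** *Let $n\ge2$, let $\ell$ satisfy B2, and let $F\in\mathcal C_n(\ell)$. Every run of Algorithm 1 converges to $x^*$ in each of the following cases:*

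*(a) $\omega(r)\to\infty$ as $r\to\infty$;*

*(b) $S_n=\infty$, and either $\theta_1=0$ or deletion is switched off.*

*Proof.* Consider an infinite run. By B2, $\Lambda(EB)\le L\ell(2EB)\le2EL\ell(B)$. So Lemma 1 gives

$$r_k\le EB\quad\Longrightarrow\quad\alpha_k\ge c/\ell(B).\tag{9}$$

(a) After the first step, the filter always contains an entry of residual at most $r_1$. By (3) and (9), a later filter step starting at residual at most $EB$ ends at a point with

$$\rho\le r_1^{\mu_1}+C\ell(B)^q=r_1^{\mu_1}+CB^{\mu_1}/\omega(B).$$

For large $B\ge W_1$, this is at most $B^{\mu_1}$. Lemma 2 and induction bound the run, and Theorem 1 applies.

(b) Every filter point passes against all earlier filter points. This is immediate without deletion. If $\theta_1=0$, it holds because $a(z)\le a(x)$ whenever $z$ deletes $x$.

Theorem 1 also holds without deletion, since every chain in its proof then has $p=0$. So it suffices to exclude $r_k\to\infty$.

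Suppose that $r_k\to\infty$. For $B\ge r_0$, let $z(B)$ be the first filter point of residual greater than $B$. By Lemma 2 it exists, and the step producing it starts at residual at most $EB$. For a large $B_0$, define

$$z_1=z(B_0),\qquad s_k=r(z_k),\qquad z_{k+1}=z\big(2^{1/\mu_2}\sqrt n\,s_k\big),\qquad p^k=a(z_k).$$

The points $z_k$ occur in this order. The norms $N_k=\|p^k\|_\infty$ satisfy

$$(s_k/\sqrt n)^{\mu_2}\le N_k\le s_k^{\mu_2},\tag{10}$$

so $N_1\ge2$ and $N_{k+1}\ge2N_k$. By (3) and (9), for $i<k$ there is $j$ with

$$p^i_j-p^k_j\ge c\,\frac{s_k^{\mu_1}}{\ell(s_{k-1})^q}=c\,\omega(s_{k-1})\Big(\frac{s_k}{s_{k-1}}\Big)^{\mu_1}.\tag{11}$$

Taking $i=1$ gives $s_k^{\mu_1}\le C\ell(s_{k-1})^q\le Cs_{k-1}^q$. Together with (10), this provides an integer $K\ge2$ such that $N_{k+1}\le N_k^K$ and $s_k\le N_k^K$ for all $k$. Also by (10),

$$(s_k/s_{k-1})^{\mu_1}\ge c\log_2(N_k/N_{k-1}).$$

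If $\omega$ is nonincreasing, (11) now implies (7), and Lemma 3 contradicts $S_n=\infty$. If $\omega$ is nondecreasing, Lemma 3 applied to the constant function $\omega(1)$ gives a contradiction as well. □

### 3.2 Analysis of the case $S_n<\infty$

We first construct the residual components that the filter will see. One component spends a finite budget, while the other $n-2$ act as counters that postpone each payment.

**Lemma 4.** *Let $n\ge2$, let $\omega$ be nonincreasing, and let $S_n<\infty$. There are vectors $b^i\in[2^{\mu_2},C2^i]^{n-1}$ and numbers $\Delta_i>0$, for $i\ge1$, such that*

$$\frac{\Delta_i}{\omega(2^i)+2^{-i}}\to\infty,\tag{12}$$

*and for all $i<k$ some coordinate of $b^i-b^k$ is at least $\Delta_i$.*

*Proof.* Define $L_0(i)=i+1$ and $L_{d+1}(i)=L_d^{(2^i)}(i)$. The indices $i\le k<L_d(i)$ can be assigned vectors in $\mathbb Z_{\ge0}^d$ that decrease strictly in lexicographic order, with entries less than $2^k$ at index $k$. For $d=0$ there is only one index. To pass from $d$ to $d+1$, concatenate $2^i$ consecutive blocks and give them the leading entries $2^i-1,\dots,0$.

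We have $L_1(i)=i+2^i$, and induction gives $L_d(i)\ge A_d(i)$ for $d,i\ge1$. Put $k_0=1$ and $k_{j+1}=L_{n-2}(k_j)$. Then $k_j=j+1$ if $n=2$, and $k_j\ge T_j$ if $n\ge3$. In both cases $2^{k_j}\ge T_j\ge2^j$.

Since $\sum_j(\omega(T_j)+2^{-j})<\infty$, there are summable numbers $d_j\in(0,1]$ with $d_j/(\omega(T_j)+2^{-j})\to\infty$. For $k_j\le i<k_{j+1}$, let $\pi^i\in\mathbb Z_{\ge0}^{n-2}$ be the vector assigned to $i$ in this block, and set

$$\Delta_i=d_j,\qquad b^i=2^{\mu_2}(1,\dots,1)+\Big(\sum_{s\ge j}d_s,\ \pi^i\Big).$$

Then (12) holds. Between two indices of the same block, some counter drops by at least $1$. From block $j$ to a later block, the first coordinate drops by at least $d_j$. □

**Theorem 3.** *Let $n\ge2$, let $\ell$ satisfy B2, and let $S_n<\infty$. For any values of the remaining parameters of Algorithm 1, there are $F\in\mathcal C_n(\ell)$ and a nonempty open set of starting points from which every run consists of filter steps and satisfies $\|x_k\|\to\infty$. This holds with or without deletion.*

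*Proof.* Since $\omega$ is monotone and $S_n<\infty$, it is nonincreasing. Hence $\ell(r)\ge r^\kappa$ for $r\ge1$, where $\kappa=\mu_1/q\le\nu<1$. Fix $\zeta>0$ and $Q$ with

$$\zeta(1+\mu_2+\mu_2/q)\le\kappa/2,\qquad Q\ge\max\{4/\tau_{\min},\,4E,\,2^{1/\kappa},\,2^{1/(\zeta\mu_2)}\}.$$

The construction uses an integer $i_0$, taken sufficiently large. No constant below depends on $i_0$ or on the run.

*Part 1: the map.* Let $g$ be the odd solution of $g'=\ell(|g|)$ with $g(0)=0$. Thus $u=\int_0^{g(u)}ds/\ell(s)$ for $u\ge0$. By B2, $g$ is defined and continuously differentiable on $\mathbb R$, and for $u>0$,

$$g(u)\ge u,\qquad \frac{g(u)}{\ell(g(u))}\le u\le\frac{g(u)}{(1-\nu)\ell(g(u))}.\tag{13}$$

So $1\le ug'(u)/g(u)\le1/(1-\nu)$. For $u,\lambda\ge1$, it follows that

$$\lambda g(u)\le g(\lambda u)\le\lambda^{1/(1-\nu)}g(u),\qquad g(u)\ge(1-\nu)u^{1+\kappa}.\tag{14}$$

Take $b^i$ from Lemma 4, and let $v^i=(b^i)^{1/\mu_2}\ge2$ componentwise. Define an even smooth map $w:\mathbb R\to\mathbb R^{n-1}$ as follows.

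- It vanishes for $|u|\le Q^{2i_0-1}$ and moves from $0$ to $v^{i_0}$ as $|u|$ increases to $Q^{2i_0}$.
- For $i\ge i_0$, it equals $v^i$ on the plateau $P_i=\{Q^{2i}\le|u|\le Q^{2i+1}\}$.
- Between $P_i$ and $P_{i+1}$, it moves along segments from $v^i$ to the componentwise maximum of $v^i$ and $v^{i+1}$, and then to $v^{i+1}$.

Parametrize these motions by fixed smooth step functions of $\log_Q|u|$. Since $v^i\le C2^{i/\mu_2}\le CQ^{\zeta i}$, we have

$$\|w(u)\|+\|uw'(u)\|+\|u^2w''(u)\|\le C|u|^\zeta.\tag{15}$$

Moreover, for $i\ge i_0$,

$$Q^{2i}\le|u|<Q^{2i+2}\quad\Longrightarrow\quad w(u)\ge v^i\ \text{ or }\ w(u)\ge v^{i+1}.\tag{16}$$

Let $\chi$ be smooth and compactly supported, with $\chi(s)=s$ on $[-1,1]$. For $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$, set $F=\nabla h$, where

$$h(u,y)=\int_0^ug(s)\,ds+\tfrac12\|y\|^2+H(u,y),\qquad H(u,y)=\sum_{j=1}^{n-1}w_j(u)\,u\,\chi(y^{(j)}/u),$$

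and $H=0$ near $u=0$.

For $p=0,1,2$, the derivatives of $u\chi(y^{(j)}/u)$ of order $p$ are $O(|u|^{1-p})$, uniformly in $y$. By (15), $\|\nabla H\|\le C|u|^\zeta$ and $\|\nabla^2H\|\le C|u|^{\zeta-1}$. As $H$ vanishes for $|u|\le Q^{2i_0-1}$, a large $i_0$ gives $\|\nabla H\|\le|u|/2$ and $\|\nabla^2H\|\le1/2$ everywhere. Therefore

$$J\succeq\tfrac12I,\qquad |F_1|\ge\tfrac12g(|u|),\qquad\|J\|\le\ell(2r)+\tfrac12\le3\ell(r).\tag{17}$$

Thus $F\in\mathcal C_n(\ell)$. If $\|y\|_\infty\le1$ and $|u|\ge Q^{2i_0-2}$, we also have

$$F(u,y)=\big(F_1(u,y),\,y+w(u)\big),\qquad r(u,y)\le2g(|u|).\tag{18}$$

*Part 2: the induction.* Start from any point with

$$Q^{2i_0-2}<u_0<Q^{2i_0-1},\qquad\|y_0\|_\infty<1/(2+2\sigma_{\max}).$$

The empty filter accepts $x_1=(u_0-\sigma_0g(u_0),(1-\sigma_0)y_0)$. By (14), $|u_1|\ge Q^2u_0>Q^{2i_0}$. Also $\|y_1\|_\infty\le\frac12$.

We prove that every iteration $l\ge1$ is a filter step with

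$$|u_{l+1}|\ge Q^2|u_l|,\qquad\|y_{l+1}-y_l\|_\infty\le C_1|u_l|^{-\kappa/2-\zeta\mu_2}.\tag{19}$$

For large $i_0$, these bounds keep $\|y_l\|_\infty\le1$. Assume them for $l<k$. Let $Q^{2i}\le|u_k|<Q^{2i+2}$ and $g_k=g(|u_k|)$. By (18), $W_k\le2g_k$.

A trial point moves $u_k$ by $D=\alpha|\sigma_kF_1(x_k)|$. At $\alpha=1$, (14) and (17) give $D\ge Q^{2i+5}$. Since $Q/4\ge1/\tau_{\min}$, backtracking cannot skip the window

$$2Q^{2i+4}\le D\le\tfrac12Q^{2i+5}.\tag{20}$$

In or above this window, both trial points $z=(u,y)$ satisfy $|u|\ge Q^{2i+4}\ge Q^2|u_k|$. Hence

$$|F_1(z)|\ge\tfrac12Q^2g_k>EW_k,$$

and (4) fails.

If the filter accepts such a point, the point passes against $x_k$, which is the newest entry. Both $a_1$ and $\rho$ have increased, so it passes in a coordinate $j\ge2$. By (15) and (18),

$$(\theta_2-\theta_1)\alpha^qr_k^{\mu_1}\le a_j(x_k)\le C|u_k|^{\zeta\mu_2}.$$

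Since $r_k\ge|u_k|/2$, this gives $\alpha\le C|u_k|^{-\kappa+\zeta\mu_2/q}$. A trial point in the window obeys the same bound whether or not it is accepted, because (13) and (20) give

$$\alpha\le C|u_k|/g_k\le C/\ell(g_k)\le C|u_k|^{-\kappa}.\tag{21}$$

In both situations, the choice of $\zeta$ yields

$$\|y-y_k\|_\infty\le C\alpha|u_k|^\zeta\le C_1|u_k|^{-\kappa/2-\zeta\mu_2}.$$

This estimate fixes $C_1$; of the earlier $y$-bounds it uses only $\|y_k\|_\infty\le1$. To finish the induction, it remains to show that the filter accepts a trial point in the window.

*Part 3: acceptance in the window.* Let $z=(u,y)$ satisfy (20). Then $u\in P_{i+2}$ and $\|y\|_\infty\le1$.

Consider an entry $x_l$, where $1\le l\le k$ and $Q^{2s}\le|u_l|<Q^{2s+2}$. By (16), $w(u_l)\ge v^t$ for some $t\in\{s,s+1\}$, and $i_0\le t\le i+1$. Lemma 4 gives a coordinate in which $b^t-b^{i+2}\ge\Delta_t$. Read all vectors below in that coordinate, and let $j$ be the corresponding component of $F$.

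Summing the displacement bounds gives $|y-y_l|\le C|u_l|^{-\kappa/2-\zeta\mu_2}$. On $[-1,1]$, the derivative of $\xi\mapsto(\xi+v^t)^{\mu_2}$ is at most $C|u_l|^{\zeta\mu_2}$. Thus

$$\big|(y_l+v^t)^{\mu_2}-(y+v^t)^{\mu_2}\big|\le C|u_l|^{-\kappa/2}\le C2^{-t}.$$

For $b\ge2^{\mu_2}$, the derivative of $b\mapsto(y+b^{1/\mu_2})^{\mu_2}$ equals $(1+yb^{-1/\mu_2})^{\mu_2-1}\ge c$. Therefore

$$a_j(x_l)-a_j(z)\ge(y_l+v^t)^{\mu_2}-(y+v^{i+2})^{\mu_2}\ge c\Delta_t-C2^{-t}.$$

On the other hand, $|u|\le Q^5|u_k|$, so (14) and (18) give $r(z)\le Cg_k$. By (21) and $g_k\ge Q^{2i}\ge2^t$,

$$\alpha^q\theta_2\rho(z)\le C\omega(g_k)\le C\omega(2^t).$$

Since $t\ge i_0$, (12) shows that (3) holds when $i_0$ is large. So $z$ passes against every entry. This proves (19), and hence $|u_k|\to\infty$. □

Theorems 2 and 3 give the following consequences.

**Corollary 1.** *Let $n\ge2$, $\mu_1<q$, and $\ell(r)=\max\{1,r\}^\beta$ with $\beta\ge0$. If $\beta<\mu_1/q$, all runs of Algorithm 1 converge on $\mathcal C_n(\ell)$. If $\beta>\mu_1/q$, some member of this class has an open set of starting points from which all runs diverge. At $\beta=\mu_1/q$, all runs converge provided that $\theta_1=0$ or deletion is switched off.*

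*Proof.* For $\beta<1$, B2 holds and $\omega(r)=r^{\mu_1-q\beta}$. The case $\beta\ge1$ follows by inclusion of the classes. □

**Corollary 2.** *Let $n\ge2$, let $\ell$ satisfy B2, and suppose that $\theta_1=0$ or deletion is switched off. Then all runs of Algorithm 1 converge for all $F\in\mathcal C_n(\ell)$ if and only if $S_n=\infty$.*

**Remark 2.** If $\mu_1<q$, the condition in Corollary 2 separates every two consecutive dimensions. Define $\lambda$ by $\lambda(A_{n-1}(j))=j$, interpolating linearly in $\log r$. For $p>0$ and small $\xi>0$, the function

$$\ell(r)=r^{\mu_1/q}\big(1+\xi\lambda(r)\big)^{p/q},\qquad r\ge1,$$

satisfies B2. Here $S_n=\sum_j(1+\xi j)^{-p}$, which diverges exactly when $p\le1$. But $S_{n+1}<\infty$ for every $p>0$, because $\lambda(A_n(j))=A_n(j-1)\ge2^{j-1}$.

For the exponents of [1], under the proviso of Corollary 2, growth of order $r^{1/6}(\log r)^{2/3}$ is therefore safe in dimension two and unsafe in dimension three. Growth of order $r^{1/6}(\log^*r)^{2/3}$, where $\log^*$ is the iterated logarithm, is safe in dimension three and unsafe in dimension four.

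## 4 An explicit example

The construction above is needed to reach the threshold. Well above it, a separable polynomial suffices. Let

$$F(u,y)=(u+u^3,\,2y)=\nabla\big(\tfrac12u^2+\tfrac14u^4+y^2\big).\tag{22}$$

**Theorem 4.** *Apply Algorithm 1 to (22) with $\mu_1=\frac14$, $\mu_2=\frac34$, $q=\frac32$, and $\sigma_0=1$. There are $K,c>0$, depending only on the parameters, such that every run with*

$$|y_0|\ge1,\qquad|u_0|^3\ge K|y_0|\tag{23}$$

*satisfies $|u_{k+1}|\ge c|u_k|^{6/5}\ge2|u_k|$ for all $k\ge1$. The proportion of $[-S,S]^2$ occupied by (23) tends to one as $S\to\infty$.*

*Proof.* The first step gives $x_1=(-u_0^3,-y_0)$. We show by induction that each iteration $l\ge1$ is a filter step with the asserted growth, and that

$$\tfrac12\le|y_{l+1}|\le|y_l|,\qquad\alpha_l\le CK^{-1/2}2^{-l/2}.\tag{24}$$

Assume this for $l<k$, and put $U=|u_k|\ge2^{k-1}K|y_1|$. For large $K$, we have $W_k\le2U^3$.

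Let $\bar\alpha=c_1U^{-9/5}$, where $c_1\in(0,1)$ is fixed below independently of $K$. If $\alpha\ge\tau_{\min}\bar\alpha$ and $K$ is large, both trial points $(u,y)$ satisfy

$$|u|\ge\alpha\sigma_{\min}U^3-U\ge cU^{6/5}\ge2EU.\tag{25}$$

Their residuals exceed $EW_k$, so both fail (4).

Now let $\alpha\in[\tau_{\min}\bar\alpha,\bar\alpha]$ and $t=\alpha|\sigma_k|$, so that $t<\frac12$ for large $K$. The trial point $z=x_k-tF(x_k)$ has $y=(1-2t)y_k$ and $r(z)\le2|u|^3\le C(\alpha U^3)^3$. Hence

$$\alpha^{3/2}\theta_2\rho(z)\le C\alpha\,(\alpha U^{9/5})^{5/4}\le Cc_1^{5/4}\alpha.$$

For every entry $x_l$, (24) gives

$$a_2(x_l)-a_2(z)\ge|2y_k|^{3/4}\big(1-(1-2t)^{3/4}\big)\ge\sigma_{\min}\alpha.$$

Choose $c_1$ with $Cc_1^{5/4}\le\sigma_{\min}$. Then $z$ passes against every entry. Backtracking cannot skip $[\tau_{\min}\bar\alpha,\bar\alpha]$, so iteration $k$ is a filter step satisfying (25).

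The accepted point can pass against $x_k$ only in the second coordinate. Therefore

$$(\theta_2-\theta_1)\alpha_k^{3/2}U^{3/4}\le|2y_k|^{3/4}-|2y_{k+1}|^{3/4}.$$

It follows that $|y_{k+1}|\le|y_k|$ and $\alpha_k\le C(|y_1|/U)^{1/2}\le CK^{-1/2}2^{-k/2}$. For large $K$,

$$|y_{k+1}|\ge|y_1|\Big(1-2\sigma_{\max}\sum_{l=1}^k\alpha_l\Big)\ge\tfrac12,$$

which completes the induction.

Finally, the points violating (23) occupy a proportion at most $(1+(KS)^{1/3})/S$ of the square. □

By Remark 1, the same algorithm without its filter solves (22) from every starting point. The constant $K$ produced by the proof is large when $\sigma_{\min}$ is small, so Theorem 4 does not conflict with the numerical results of [1].

## 5 Conclusion

The bounded-iterates assumption of [1] does not follow from smoothness and compact level sets, even for the gradient of a strongly convex quartic. For Algorithm 1 on strongly monotone symmetric systems with $n\ge2$ and $\mu_1<q$, the critical exponent of Jacobian growth is $\mu_1/q$. It equals $1/6$ for the published parameters. When $\theta_1=0$ or entries are retained, $S_n=\infty$ is the exact condition among growth bounds satisfying B2. A fixed cap on the residuals accepted by the filter removes the need for any growth bound.

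Two cases are not settled here. The first is $\theta_1>0$ with deletion, when $\omega$ is bounded and $S_n=\infty$. The second is the sufficiency of our conditions when the two trial points are backtracked independently.
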